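# Low rank corrections of Toeplitz sequences: a square root threshold for clustering and distribution results

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\beta$ matrices show that a correction of rank one can move the eigenvalues of a non-normal Toeplitz sequence towards the range of its symbol. We determine how large the rank must be in general. Let the sequence be generated by a finite complex measure with density $f$, for instance by any $f\in L^1$. If $k_n/\sqrt n\to\infty$, a Gaussian correction of rank $k_n$ and vanishing norm makes the eigenvalues distributed as $f$, in probability. The order $\sqrt n$ is optimal. Given $k_n=o(\sqrt n)$, there is a measure for which no correction of rank $k_n$, whatever its norm, produces even a weak cluster at the range of $f$. If $k_n=o(\sqrt{n/\log n})$, the same happens for a bounded function that is continuous except at one point. Finally, adding a suitable smooth Gaussian Fourier series to any $f\in L^1$ almost surely gives a symbol that needs no correction.

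## 1. Introduction

Take a Toeplitz matrix-sequence $\{T_n(f)\}$ with a complex-valued symbol. Its singular values are distributed as $|f|$, but its eigenvalues may stay far from the range of $f$: those of $T_n(e^{\mathbf i\theta})$ all vanish. In their study of $\beta$ maps, Schiavoni Piazza, Meadon and Serra-Capizzano [12] considered the rank one correction
$$B_n=T_n(e^{\mathbf i\theta})+(v-e_1)e^T,\qquad v_j=\beta^{-j},\quad e=(1,\dots,1)^T,\quad \beta>1 .$$
They proved that its eigenvalues are strongly clustered at the unit circle and distributed as $e^{\mathbf i\theta}$. They also noted that the general clustering tools do not cover such sequences. Their example raises a natural question: **which rank is enough to repair every Toeplitz sequence in this way?**

The closest earlier results are the following.

- No correction is needed in the Hermitian case, even when the sequence is generated by a measure [16].
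- None is needed when $f$ is bounded and its essential range has empty interior and connected complement [15]. Widom [17] treated certain non-smooth symbols and conjectured that distribution as $f$ is the typical behaviour.
- A banded Toeplitz matrix is a circulant up to bounded rank. For general $f$, circulant approximation [5] leaves a term of rank $o(n)$, at a rate depending on $f$, and a further term of small norm.
- Small random perturbations of full rank restore the distribution for banded symbols [1], for slowly growing bands [11], and when $\sum|j||\hat f_j|<\infty$ [14]. See [10] for twisted Toeplitz matrices.
- For a single matrix, the spectra reachable by corrections of a given rank are determined by its Jordan structure; see [9].

Our main finding is that the critical rank is $\sqrt n$. Every rank of larger order suffices for all sequences generated by measures, with a correction that does not depend on the symbol (Theorem 4.1). No rank of smaller order suffices for all of them, even if the correction is chosen freely and has arbitrary norm (Theorem 4.2). For sequences generated by bounded functions we obtain the same threshold up to a factor $\sqrt{\log n}$.

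The upper bound uses the low displacement rank of Toeplitz matrices [6] to control their powers up to order $o(\sqrt n)$. Reading a spectral distribution from the singular values of high powers is an idea found in [8]. For the lower bound, we do not claim novelty for the idea of creating a highly multiple eigenvalue by small high-frequency changes of a symbol. The difficulty is that a single Jordan block can be removed by a correction of rank one. We produce almost $\sqrt n$ long Jordan blocks at once, by making a quadrature rule exact.

Section 2 fixes the notation and Section 3 collects the tools. Section 4 contains the two main theorems and their proofs. Section 5 gives further distribution results and open problems.

## 2. Notations and Definitions

We write $t=e^{\mathbf i\theta}$ for a point of the unit circle $S^1$. The mean of a function over $S^1$ is $\int\varphi$, and $\|\varphi\|_1=\int|\varphi|$. Length on $S^1$ is normalized in the same way. The letter $\omega$ denotes an $n$-th root of unity, and $\langle\varphi\rangle=\frac1n\sum_\omega\varphi(\omega)$. The cyclic shift $e_j\mapsto e_{j+1}$ of order $n$ is $Z$. Singular values $\sigma_j$ are in decreasing order. The letters $C,c$ denote positive absolute constants.

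**Definition 2.1.** Let $\mu$ be a finite complex measure on $S^1$ with Fourier coefficients $\hat\mu_j$, and set $T_n(\mu)=(\hat\mu_{r-s})_{r,s=0}^{n-1}$. Write $d\mu=f\,d\theta/2\pi+d\mu_s$ with $\mu_s$ singular. We call $f$ the *symbol*, and we write $T_n(f)$ when $\mu_s=0$. A sequence $\{A_n\}$ is *essentially Toeplitz with symbol $f$* if
$$A_n=T_n(\mu)+R_n,\qquad \operatorname{rank}R_n=O(1),\qquad \log^+\|R_n\|=o(n).$$

The $\beta$ matrices are essentially Toeplitz. Measures already occur in their limit case $\beta=1$: the matrix $T_n(e^{\mathbf i\theta})+ee^T$ of [12, Section 5] is generated by $e^{\mathbf i\theta}$ plus a point mass.

**Definition 2.2.** We write $\{X_n\}\sim_\lambda f$ if $\frac1n\sum_jF(\lambda_j(X_n))\to\int F(f)$ for every continuous $F$ with compact support. The sequence is *weakly clustered* at a closed set if, for every $\epsilon>0$, only $o(n)$ eigenvalues lie at distance more than $\epsilon$ from it. It is *strongly clustered* if this number is $O(1)$.

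Distribution as $f$ implies weak clustering at the essential range of $f$.

## 3. Clustering Tools

For a matrix $X$ of order $n$ and a symbol $f$, put
$$\mathcal L(X)=\frac1n\sum_j\log(1+\sigma_j(X)),\qquad \Delta_\delta(X)=\prod_j(\sigma_j(X)+\delta),\qquad U(z)=\int\log|f-z| .$$
We use three classical inequalities [2].

- *Rotfel'd:* $\mathcal L(X+Y)\le\mathcal L(X)+\mathcal L(Y)$.
- *Weyl:* any product of $p$ eigenvalues has modulus at most $\sigma_1\cdots\sigma_p$. Consequently $\frac1n\sum_j\log(1+|\lambda_j(X)|)\le\mathcal L(X)$.
- *Horn:* $\prod_{j\le p}\sigma_j(XY)\le\prod_{j\le p}\sigma_j(X)\sigma_j(Y)$.

The first lemma is the usual logarithmic potential criterion [3].

**Lemma 3.1.** *Suppose that $\mathcal L(X_n)$ is bounded. Then $v_n(z)=\frac1n\log|\det(X_n-z)|$ is bounded in $L^2(D)$ for every disk $D$. If $v_n\to U$ in measure on every disk, then $\{X_n\}\sim_\lambda f$.*

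*Proof.* The $L^2(D)$ norm of $\log|\lambda-\cdot|$ is $O_D(1+\log(1+|\lambda|))$, so Weyl's inequality gives the bound. Convergence in measure then implies convergence in $L^1(D)$. Taking Laplacians gives the conclusion. ∎

**Lemma 3.2.** *Let $\{A_n\}$ be essentially Toeplitz with symbol $f$. For every $z\in\mathbb C$, $\eta>0$ and trigonometric polynomial $\rho$:*

(a) $\limsup\frac1n\log\Delta_\eta(A_n-z)\le\int\log(\eta+|f-z|)$;

(b) $\limsup\mathcal L(\rho(Z)A_n-I)\le\|\rho f-1\|_1$;

(c) $\operatorname{rank}(\rho(Z)A_n-A_n\rho(Z))=O(1)$.

*Proof.* Let $p$ be a trigonometric polynomial. Then $A_n-p(Z)$ is the sum of $T_n(f-p)$, $T_n(\mu_s)$, and a matrix of bounded rank and norm at most $e^{o(n)}$. The first term has trace norm at most $n\|f-p\|_1$. For a positive singular measure $\nu$, Szegő's theorem for measures [13] gives $\frac1n\log\det(I+T_n(\nu))\to0$, and $\mu_s$ is a combination of four such measures. Hence, for every $a>0$,
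$$\limsup\mathcal L\big(a(A_n-p(Z))\big)\le a\|f-p\|_1 .$$
For the circulant $p(Z)$, the quantities in (a) and (b) are Riemann sums. Rotfel'd's inequality and the limit $p\to f$ in $L^1$ prove both statements. Statement (c) holds because $ZT-TZ$ has rank at most two for every Toeplitz matrix $T$. ∎

**Observation 3.3.** For continuous $f$, any rank tending to infinity gives strong clustering. Take trigonometric polynomials $p_n\to f$ uniformly, with slowly growing degrees, and let $E_n=p_n(Z)-T_n(p_n)$. By the Bauer–Fike theorem, all eigenvalues of $T_n(f)+E_n=p_n(Z)+T_n(f-p_n)$ lie within $2\|f-p_n\|_\infty$ of the range of $f$.

**Observation 3.4.** Telescoping shows that $(X+E)^\ell-X^\ell$ has rank at most $\ell\operatorname{rank}E$. Therefore
$$\dim\ker(X+E)^\ell\ge\dim\ker X^\ell-\ell\operatorname{rank}E .$$

## 4. Main Results

**Theorem 4.1.** *Let $\{A_n\}$ be essentially Toeplitz with symbol $f$. Let $k_n\le n$ satisfy $k_n/\sqrt n\to\infty$, and fix $\alpha>1$. Set $E_n=n^{-\alpha}X_nY_n^T$, where $X_n,Y_n$ are $n\times k_n$ matrices whose entries are independent standard complex Gaussians. Then $\{A_n+E_n\}\sim_\lambda f$ in probability. In particular, there are deterministic $E_n$ with*
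$$\operatorname{rank}E_n\le k_n,\qquad\|E_n\|\to0,\qquad\{A_n+E_n\}\sim_\lambda f .$$

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every sequence $k_n=o(\sqrt n)$ there is a measure $\mu$, with symbol satisfying $|f|\ge1/3$, such that for infinitely many $n$*
$$\operatorname{rank}E\le k_n\quad\Longrightarrow\quad T_n(\mu)+E\text{ has at least }cn\text{ zero eigenvalues}.$$
*Thus no corrections of rank at most $k_n$ give a weak cluster at the essential range of $f$. Moreover:*

(i) *$\mu$ can be taken to be a trigonometric polynomial plus a summable series of point masses;*

(ii) *if $k_n=o(\sqrt{n/\log n})$, then $\mu$ can instead be taken to be a bounded function, continuous on $S^1\setminus\{1\}$.*

To prove Theorem 4.1, we first bound the singular values of powers of $A_n$ from below. We then pass to the regularized determinants $\Delta_\delta$.

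**Lemma 4.3.** *Let $\{A_n\}$ be essentially Toeplitz with symbol $f\ne0$ a.e. If $L=L_n$ are positive integers with $L=o(\sqrt n)$, then*
$$\liminf\frac1{nL}\sum_j\log^+\sigma_j(A_n^L)\ge\int\log^+|f| .$$

*Proof.* Fix $0<\gamma<1/5$ and a trigonometric polynomial $\rho$ with $\|\rho f-1\|_1<\gamma^3$. A Fejér mean of a bounded truncation of $1/f$ will do. Put $X=\rho(Z)A_n$. By Lemma 3.2, $\mathcal L(X-I)\le\gamma^3$ for large $n$.

By Weyl's inequality, a number $p\ge(1-2\gamma)n$ of the eigenvalues of $X$ lie within $\gamma^2$ of $1$. The inequalities of Weyl and Horn then give
$$\sum_{j\le p}\log\sigma_j(X^L)\ge-2\gamma^2Ln,\qquad\sum_j\log^+\sigma_j(X^L)\le\gamma^3Ln .$$
It follows that at least $(1-5\gamma)n$ singular values of $X^L$ are at least $e^{-\gamma L}$.

We pass from $X^L$ to $\rho(Z)^LA_n^L$ by fewer than $L^2$ exchanges of adjacent factors. By Lemma 3.2(c), the two matrices differ by rank $O(L^2)=o(n)$. Hence
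$$\|\rho(Z)^LA_n^Lx\|\ge e^{-\gamma L}\|x\|$$
on a subspace $W$ of codimension at most $5\gamma n+o(n)$.

Fix $a>0$. Let $V$ be spanned by the eigenvectors of $Z$ with $|\rho(\omega)|<e^{-\gamma}/a$. If $x\in W$ and $A_n^Lx\in V$, then $\|A_n^Lx\|\ge a^L\|x\|$. These vectors form a space of dimension at least $\dim V-5\gamma n-o(n)$. Since $|\rho f|\le e^\gamma$ outside a set of length $\gamma^2$,
$$\liminf\frac{\dim V}{n}\ge\big|\{|f|>ae^{2\gamma}\}\big|-\gamma^2 .$$
Letting $\gamma\to0$, we obtain
$$\liminf\frac1n\#\{j:\sigma_j(A_n^L)\ge a^L\}\ge\big|\{|f|>a\}\big| .$$
Integrate against $da/a$ over $a>1$ and apply Fatou's lemma. ∎

**Lemma 4.4.** *Let $\{A_n\}$ be essentially Toeplitz with symbol $f$. If $\delta_n\to0$ and $\log(1/\delta_n)=o(\sqrt n)$, then*
$$u_n(z)=\frac1n\log\Delta_{\delta_n}(A_n-z)\longrightarrow U(z)\quad\text{in }L^1_{\rm loc}(\mathbb C).$$

*Proof.* After subtracting a multiple of $I$, assume $f\neq0$ a.e. Let $D=\{|z|<R\}$. By Lemma 3.2(a), the $u_n$ are uniformly bounded above on $D$ and $\limsup u_n\le U$ pointwise. Hence $\int_D(u_n-U)^+\to0$. It remains to prove $\liminf\int_Du_n\ge\int_DU$.

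For invertible $M$ we have $\log\Delta_\delta(M)=\log|\det M|+n\mathcal L(\delta M^{-1})$. Apply Rotfel'd's inequality to the identity
$$(I-X^L)^{-1}=\frac1L\sum_{\zeta^L=1}(I-\zeta X)^{-1}.$$
This gives
$$\Delta_\delta(I-X^L)\le\prod_{\zeta^L=1}\Delta_\delta(I-\zeta X),\tag{4.1}$$
and by continuity (4.1) holds for all $X$. Also, for $\delta\le1$,
$$\sigma_j(I-Y)+\delta\ge\delta\max\{1,\sigma_j(Y)\}.$$

Choose $L=o(\sqrt n)$ with $\log(1/\delta_n)=o(L)$. Use (4.1) with $X=A_n/z$ and $\delta=\delta_n/R$. For $0<r<R$, the mean of $u_n$ on $|z|=r$ is then at least
$$\log r+\frac{\log(\delta_n/R)}L+\frac1{nL}\sum_j\log^+\sigma_j\big((A_n/r)^L\big).$$
By Lemma 4.3, the lower limit of this expression is at least $\int\log\max\{r,|f|\}$. This is the mean of $U$ on the same circle. Fatou's lemma in $r$ completes the proof. ∎

*Proof of Theorem 4.1.* Write $k=k_n$ and put
$$s=\max\{1+\alpha\log n,\ n^{3/4}k^{-1/2}\},\qquad\delta=e^{-s}.$$
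Then $s=o(\sqrt n)$ and $ks/n\to\infty$. Let $\sigma_j=\sigma_j(A_n-z)$ and $J=\{j:\sigma_j<\delta\}$. We have
$$\frac{s|J|}n\le\mathcal L(A_n-z)-\frac1n\log|\det(A_n-z)| .$$
By Lemma 3.1, the right side is bounded in $L^1$ on each disk. So $|J|\le k$ outside a subset of the disk whose area tends to zero.

Fix a point $z$ with $|J|\le k$. By unitary invariance, $|\det(A_n+E_n-z)|$ has the law of $|\det(\Sigma+\Theta E_n)|$. Here $\Sigma=\operatorname{diag}(\sigma_j)$, and $\Theta$ is diagonal with independent uniform phases. This determinant is affine in each phase, and the coefficient of $\prod_{j\in J}\Theta_{jj}$ is
$$n^{-\alpha|J|}\det(X_JY_J^T)\prod_{j\notin J}\sigma_j ,$$
where $X_J,Y_J$ consist of the rows indexed by $J$. By Jensen's formula, applied to one phase at a time, the mean of $\log|\det|$ is at least the logarithm of the modulus of this coefficient.

By Gram–Schmidt, $|\det(X_JY_J^T)|^2$ is distributed as a product of $2|J|$ Gamma variables of shape at least one. The logarithm of each has mean greater than $-1$. Therefore
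$$\mathbb E\log|\det(A_n+E_n-z)|\ge\sum_j\log\max\{\sigma_j,\delta\}\ge\log\Delta_{\delta^2}(A_n-z)-n\delta .$$
Put $\tilde v_n(z)=\frac1n\log|\det(A_n+E_n-z)|$. Lemma 4.4 shows that $(U-\mathbb E\tilde v_n)^+\to0$ locally in measure.

In the other direction, $\tilde v_n(z)\le\frac1n\log\Delta_\eta(A_n-z)+\|E_n\|/\eta$, and $\mathbb E\|E_n\|=O(n^{1-\alpha})$. By Lemma 3.2(a), $\mathbb E(\tilde v_n-U)^+\to0$ almost everywhere. Hence $\mathbb E|\tilde v_n-U|\to0$ locally in measure.

Every subsequence thus has a further subsequence along which, almost surely, $\|E_n\|\to0$ and $\tilde v_n\to U$ almost everywhere. Lemma 3.1 gives convergence in probability. Selecting a good realization for each $n$ gives the deterministic statement. ∎

We turn to Theorem 4.2. If $f$ winds $k$ times clockwise around the origin, the infinite Toeplitz operator $T(f)-z$ has a $k$-dimensional kernel for all small $z$. The next lemma transfers this kernel to a finite Toeplitz matrix, to order $\ell$ in $z$.

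**Lemma 4.5.** *Let $f=P/Q$, where $P,Q$ are polynomials of degree at most $\kappa$ and all zeros of $Q$ lie in $|t|<1$. Suppose that $f$ has no zeros on $S^1$ and has winding number $-k'<0$. Let $n>\kappa$. There are numbers $\alpha_j$, $|j|<n$, with*
$$|\alpha_j|\le\sum_{|i|\ge n}|i||\hat f_i|,$$
*for which the following holds. Let $d$ be a nowhere vanishing function on the $n$-th roots of unity such that*
$$\left\langle\frac{\Psi(\omega,1/d(\omega))}{Q(\omega)^2}\right\rangle=\int\frac{\Psi(t,1/f(t))}{Q(t)^2}\tag{4.2}$$
*for all $\Psi$ in the span of $t^jw^l$, $0\le j\le2\kappa$, $1\le l\le\ell$. Then the Toeplitz matrix $A$ with diagonals*
$$\hat f_j+\alpha_j+\langle(d-f)\omega^{-j}\rangle,\qquad|j|<n,\tag{4.3}$$
*satisfies $\dim\ker A^\ell\ge k'\ell$.*

*Proof.* We use the Cauchy-like form of a Toeplitz matrix in the Fourier basis (compare [6]). Put
$$\phi(t)=\sum_{j<0}\hat f_jt^j-\sum_{j\ge0}\hat f_jt^j,\qquad G(t,s)=s\,\frac{\phi(t)-\phi(s)}{s-t},$$
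with $G$ extended continuously to $s=t$. The second sum is the polynomial part of $f$. Hence $Q(t)Q(s)G(t,s)$ is a polynomial of degree less than $\kappa$ in $t$ and at most $\kappa$ in $s$.

Identify $x\in\mathbb C^n$ with the function $\omega\mapsto\sum_{j=0}^{n-1}x_j\omega^j$, and define
$$(Ax)(\omega)=d(\omega)x(\omega)-\langle G(\omega,\cdot)\,x\rangle .$$
A monomial $t^j$ of $f$ contributes $\sum_it^{i+j}s^{-i}$ to $G$, where the sum runs over those $i$ for which exactly one of $i$, $i+j$ is negative. For $|j|<n$, the corresponding matrix is $Z^j-T_n(t^j)$. For $j=\pm(rn+j')$ with $r\ge1$ and $0\le j'<n$, it is $(r+1)Z^j-T_n(t^{\pm j'})$. Summing over $j$ shows that $A$ is Toeplitz with diagonals (4.3), where the $\alpha_j$ are independent of $d$ and satisfy the stated bound.

The Toeplitz operator $T(f)$ on $H^2$ has a right inverse $S$ and a kernel of dimension $k'$ [4]. For $x_0$ in this kernel, $x_z=(I-zS)^{-1}x_0$ lies in the kernel of $T(f)-z$. So $y_z=(f-z)x_z$ is the part of $fx_z$ with negative frequencies. By the expansion of $G$,
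$$y_z(t)=\int G(t,\cdot)\,\frac{y_z}{f-z}.$$
In particular, $Qy_z$ is a polynomial of degree less than $\kappa$ whose coefficients are analytic in $z$.

Expand $1/(f-z)$ in powers of $z$ and apply (4.2). The vector $\tilde x_z(\omega)=y_z(\omega)/(d(\omega)-z)$ then satisfies
$$(A-z)\tilde x_z=O(z^\ell).$$
Its first $\ell$ Taylor coefficients form a Jordan chain of $A$ at zero. The map $x_0\mapsto\tilde x_0$ is injective, because $y_0=fx_0$ and $\deg(Qy_0)<n$. We obtain $k'$ chains with independent eigenvectors, and therefore $k'\ell$ independent vectors in $\ker A^\ell$. ∎

Next we describe symbols near which (4.2) can be solved. Put
$$f_*(e^{\mathbf i\theta})=e^{\cos\theta-2\mathbf i\theta},\qquad\Gamma=\{e^{\mathbf i\theta}:\pi/3\le\theta\le5\pi/3\}.$$
Call $f\in C^2(S^1)$ *admissible* if $\|f-f_*\|_{C^2(\Gamma)}<\delta_0$ and $|f|>3/2$ on the closure of $S^1\setminus\Gamma$. The absolute constant $\delta_0$ is fixed small enough for the following facts.

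First, $|f|\ge1/3$ on $S^1$ and $|\partial_\theta f|\ge1/2$ on $\Gamma$. Second, let $g=1/f$. The curve $g(\Gamma)$ is a polar graph of bounded curvature making about $4/3$ turns. Each of its ends has modulus close to $e^{-1/2}$ and lies below the other sheet, which has modulus close to $e^{1/2}$ there. Thus the star-shaped set
$$\Omega=\{sg(t):0\le s\le1,\ t\in\Gamma\}$$
contains the disk $|w|\le0.9$, and its boundary is a part of $g(\Gamma)$ that stays away from the ends. Each boundary point therefore lies on a disk of radius $c$ contained in $\Omega$. The growth bound for polynomials outside that disk gives
$$|p(w)|\le e^{C\deg(p)\operatorname{dist}(w,\Omega)}\max_{g(\Gamma)}|p|\tag{4.4}$$
for every polynomial $p$ and every $w\in\mathbb C$.

**Proposition 4.6.** *There is an absolute integer $C_*$ with the following property. Let $f_0$ be an admissible trigonometric polynomial of degree at most $N$, and let $\delta>0$. Let $(k,\ell)$ run through pairs of integers with $k\to\infty$ and $\ell/k\to\infty$, and set $n=C_*k\ell$. Then, from some pair on, there is a trigonometric polynomial $f_1$ such that:*

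1. *$f_1$ and $f_0$ have the same Fourier coefficients for $|j|\le N$;*
2. *$\big||f_1|-|f_0|\big|\le\delta$ on $S^1$, and $|f_1-f_0|\le\delta$ where $|t-1|\ge\delta$;*
3. *$\dim\ker T_n(f_1)^\ell\ge(k-N)\ell$.*

*If $\ell/(k\log n)\to\infty$, then $f_1$ can also be taken admissible.*

*Proof.* Set $K=400k$, $m=C_1\ell$ and $n=Km$, where the large absolute integer $C_1$ is fixed in Steps 3 and 4. Thus $C_*=400C_1$. The small parameters $\tau$ and $\eta$ below depend on $f_0,N,\delta$, but not on $k,\ell$. Both $k$ and $\log n$ are $o(\ell)$.

*Step 1: adding winding on a short arc.* Let
$$a_j=\Big(1-\frac\tau k\Big)e^{\mathbf i\tau j/k},\qquad b(t)=\prod_{j=1}^k\frac{|a_j|}{a_j}\,\frac{a_j-t}{1-\bar a_jt},\qquad f=\frac{f_0}b+q .$$
Here $q$ is the trigonometric polynomial of degree at most $N$ that gives $f$ the same Fourier coefficients as $f_0$ for $|j|\le N$.

On a compact subset of $\mathbb C\setminus\{1\}$, each factor of $b$ is $1+O(\tau/k)$ for small $\tau$. Also $|b|=1$ on $S^1$. Hence, as $\tau\to0$, we have $b\to1$ on such compact sets and $q\to0$, uniformly in $k$. Fix $\tau$ so small that $|q|\le0.02$ on $S^1$, that $f$ satisfies statement 2 with $\delta/2$ in the bounds, and that $f$ is admissible with a margin independent of $k$.

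The winding number of $f$ is at most $N-k$. So Lemma 4.5 applies with
$$Q=t^N\prod_j(t-a_j),\qquad\kappa=k+2N,\qquad k'\ge k-N .$$
From now on $g=1/f=b/(f_0+qb)$, and $\Omega$ refers to this $f$.

Put $h=c_0\tau/k$, with $c_0\le1/4$ a small absolute constant. If $|\log|t||\le h$, the $i$-th nearest of the points $a_j$ is at distance at least $c\tau i/k$ from $t$. The same is true of the points $1/\bar a_j$. Using $k!\ge(k/e)^k$, we get
$$|Q|^{\pm1},\ |f|\le e^{o(\ell)}\qquad\text{for }|\log|t||\le h.\tag{4.5}$$
For $1\le|t|\le e^h$, the same distance bounds give
$$\log|b(t)|^2\le\sum_j\frac{(1-|a_j|^2)(|t|^2-1)}{|1-\bar a_jt|^2}\le\frac{Chk}\tau .$$
We choose $c_0$ so that $|b|\le1.1$ on $|t|\le e^h$.

The function $f$ is analytic and bounded, uniformly in $k$, on a fixed neighbourhood of $\Gamma$. We may therefore fix a small $\eta\le c_0\tau$ such that, for large $k$:

- for complex $\theta$ within $\eta$ of $[\pi/3,5\pi/3]$, the quantities $|f|^{\pm1}$, $|\partial_\theta f|^{\pm1}$ and $|\partial_\theta^2f|$ are bounded by an absolute constant;
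- if $e^{-\eta}\le|t|\le e^h$ and $t/|t|\notin\Gamma$, then $|f_0+qb|\ge1.4$, and so $|g|\le0.8$.

Consequently $g$ and $g/Q$ are analytic on the annulus $e^{-\eta}\le|t|\le e^h$, and there
$$\operatorname{dist}(g(t),\Omega)\le C\,\big|\log|t|\big| .\tag{4.6}$$
We also have $|Q|^{-1}\le e^{o(\ell)}$ on $|t|=e^{-\eta}$.

*Step 2: the equations.* Put
$$\epsilon=e^{-16\eta\ell/K}\to0,\qquad d_0(\omega)=f(\omega)+\epsilon\omega^m .$$
We look for $d=d_0+\xi$ with $\xi$ small. The oscillating term hardly changes the quadrature error, but it makes the linearized equations solvable with a good bound.

Let $\mathcal P$ be the space of polynomials
$$\Phi(t,w)=Q(t)^2\chi(t)-w^2\partial_w\Psi(t,w),$$
where $\Psi$ is as in Lemma 4.5 and $\chi=\sum_{|j|\le N}\chi_jt^{-j}$. They have degree at most $2\kappa$ in $t$ and at most $\ell+1$ in $w$. Give $\mathcal P$ the maximum norm on $S^1\times\Omega$.

The polynomial $\Phi$ determines $\chi$ and $\Psi$. Setting $w=0$ gives $\|\chi\|_\infty\le e^{o(\ell)}\|\Phi\|$. The maximum principle and integration along rays give $\|\Psi\|\le C\|\Phi\|$. By (4.4), for $|t|\le2$,
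$$|\Phi(t,w)|,\ |\Psi(t,w)|\le e^{C\ell\operatorname{dist}(w,\Omega)+o(\ell)}\|\Phi\| .\tag{4.7}$$

Define a map $\mathcal E$ from a neighbourhood of zero in $(\mathbb C^n,\|\cdot\|_\infty)$ to the dual space $\mathcal P^*$ by
$$\mathcal E(\xi)\Phi=\left\langle\frac{\Psi(\omega,1/(d_0+\xi))}{Q^2}\right\rangle-\int\frac{\Psi(t,g)}{Q^2}+\langle\chi\xi\rangle+\sum_{|j|\le N}\chi_j\alpha_j .$$
The equation $\mathcal E(\xi)=0$ says that (4.2) holds and that $\alpha_j+\langle\xi\omega^{-j}\rangle=0$ for $|j|\le N$. The derivative at zero is
$$(\mathcal E'(0)\xi)\Phi=\big\langle\xi\,\Phi(\omega,1/d_0)\,Q^{-2}\big\rangle.\tag{4.8}$$

*Step 3: the initial error.* We claim that
$$\|\mathcal E(0)\|\le e^{-4\eta\ell+o(\ell)}.\tag{4.9}$$
Note that $hn/2\ge4\eta\ell$. By (4.5), $|\alpha_j|\le e^{-hn+o(\ell)}$, so only the quadrature error needs attention. Let $\|\Phi\|=1$ and expand
$$\frac{1}{Q(t)^2}\Psi\Big(t,\frac{g(t)}{1+\zeta g(t)}\Big)=\sum_{r\ge0}\zeta^rH_r(t).$$
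Cauchy's estimate on $|\zeta|=\sqrt\epsilon$, together with (4.5)–(4.7), gives $|H_r|\le\epsilon^{-r/2}e^{o(\ell)}$ for $|\log|t||\le h$. Hence
$$|\hat H_r(\nu)|\le\epsilon^{-r/2}e^{-h|\nu|+o(\ell)}\qquad(r\ge0,\ \nu\in\mathbb Z).\tag{4.10}$$
For $r\ge1$, every term of $Q^2H_r$ contains the factor $g^2$. So $H_r$ is analytic down to $|t|=e^{-\eta}$. Estimating on that circle gives
$$|\hat H_r(-\nu)|\le\epsilon^{-r/2}e^{C\eta\ell-\eta\nu+o(\ell)}\qquad(r\ge1,\ \nu\ge0).\tag{4.11}$$

The quadrature error is the sum of $\epsilon^r\hat H_r(sn-rm)$ over all $r\ge0$ and $s\in\mathbb Z$ with $(r,s)\ne(0,0)$. We split it into three parts.

- By (4.10), the terms with $r=0$ contribute at most $e^{-hn+o(\ell)}$.
- For $1\le r\le K/2$, each frequency $sn-rm$ is at least $n/2$ or at most $-m$. By (4.10) and (4.11), these terms contribute at most $e^{o(\ell)}(e^{-hn/2}+e^{C\eta\ell-\eta m})$.
- By (4.10), the terms with $r>K/2$ contribute at most $\epsilon^{K/4}e^{o(\ell)}=e^{-4\eta\ell+o(\ell)}$.

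Taking $C_1\ge C+4$ proves (4.9).

*Step 4: a sampling inequality.* We claim that, for large $k$,
$$\max_\omega|\Phi(\omega,1/d_0(\omega))|\ge e^{-\eta\ell}\|\Phi\|\qquad(\Phi\in\mathcal P).\tag{4.12}$$
Suppose that this fails for some $\Phi$ of norm one. Fix $\theta_0\in[\pi/3,5\pi/3]$. For each $4k$-th root of unity $\zeta$, put
$$F_\zeta(\theta)=\Phi\Big(e^{\mathbf i\theta},\frac1{f(e^{\mathbf i\theta})+\epsilon\zeta}\Big).$$
Since $4k$ divides $K$, every solution of $\omega^m=\zeta$ is an $n$-th root of unity. So $|F_\zeta|<e^{-\eta\ell}$ on an arithmetic progression of step $2\pi/m$.

Take the $M=\lfloor\eta\ell/3\rfloor$ points of this progression nearest to $\theta_0$. They lie within $\varrho=\pi M/m$ of $\theta_0$. Choose $C_1$ large enough that $9\varrho\le\eta$ and that (4.7) gives
$$|F_\zeta|\le e^{CM/C_1+o(\ell)}\le2^M\qquad\text{on }|\theta-\theta_0|\le9\varrho .$$

Interpolate $F_\zeta$ at the $M$ points. On the disk $|\theta-\theta_0|\le\varrho$, Hermite's formula bounds the remainder by $\frac98\,4^{-M}2^M$. On the same disk, the moduli of the Lagrange basis polynomials sum to at most
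$$\sum_{i=0}^{M-1}\frac{M^{M-1}}{i!\,(M-1-i)!}\le(2e)^M .$$
Since $\log(4e)<3$, we conclude that
$$|F_\zeta(\theta)|\le3\cdot2^{-M}\qquad(|\theta-\theta_0|\le\varrho).\tag{4.13}$$

Now $\epsilon\to0$, while $\varrho$ stays bounded below. By the derivative bounds of Step 1, there are complex $\theta_\zeta=\theta_0+O(\epsilon)$ such that $t_\zeta=e^{\mathbf i\theta_\zeta}$ satisfies
$$f(t_\zeta)+\epsilon\zeta=f(e^{\mathbf i\theta_0}),\qquad|t_\zeta-t_{\zeta'}|\ge c\,\epsilon\,|\zeta-\zeta'| .$$
Let $w_0=g(e^{\mathbf i\theta_0})$. By (4.13), the polynomial $\Phi(\cdot,w_0)$ has modulus at most $3\cdot2^{-M}$ at the $4k$ points $t_\zeta$. Its degree is at most $2\kappa<4k$. Lagrange interpolation and the identity $\prod_{\zeta'\ne\zeta}|\zeta-\zeta'|=4k$ give
$$\max_{S^1}|\Phi(\cdot,w_0)|\le(C/\epsilon)^{4k}2^{-M}=\exp\Big(\Big(\frac{64}{400}-\frac{\log2}3\Big)\eta\ell+o(\ell)\Big)<\frac12 .$$
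This holds for every $w_0\in g(\Gamma)$, and $g(\Gamma)\supset\partial\Omega$. It contradicts $\|\Phi\|=1$, so (4.12) is proved.

*Step 5: solving the equations.* By (4.8), (4.12) and the Hahn–Banach theorem, each $y\in\mathcal P^*$ has a preimage under $\mathcal E'(0)$ of norm at most $\Lambda\|y\|$, where $\Lambda=e^{\eta\ell+o(\ell)}$. By (4.7), $\mathcal E$ is analytic and bounded by $e^{o(\ell)}$ on $\|\xi\|_\infty\le1/\ell$. Cauchy's estimates then give
$$\|\mathcal E'(\xi)-\mathcal E'(0)\|\le e^{-2\eta\ell+o(\ell)}\le\frac1{2\Lambda}\qquad\text{for }\|\xi\|_\infty\le e^{-2\eta\ell}.$$

We use Graves' iteration [7]. Start from $\xi_0=0$. Let $\xi_{i+1}-\xi_i$ be a preimage of $-\mathcal E(\xi_i)$ under $\mathcal E'(0)$, of norm at most $\Lambda\|\mathcal E(\xi_i)\|$. Inside the above ball, each step at least halves $\|\mathcal E(\xi_i)\|$. By (4.9), the total displacement is at most $e^{-3\eta\ell+o(\ell)}$, so the iterates stay in the ball. Their limit $\xi$ satisfies $\mathcal E(\xi)=0$.

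The matrix of Lemma 4.5 is now $T_n(F)$, where
$$F=f+\epsilon(t^m+t^{m-n})+\sum_{N<|j|<n}\big(\alpha_j+\langle\xi\omega^{-j}\rangle\big)t^j .$$
The last sum tends to zero in $C^2$. The middle term tends to zero uniformly. If $\ell/(k\log n)\to\infty$, then $\epsilon n^2\to0$, and the middle term also tends to zero in $C^2$. Taking for $f_1$ a sufficiently high Fourier partial sum of $F$, of order at least $n$, proves all the statements. ∎

*Proof of Theorem 4.2.* Let $n$ run through the numbers $C_*4^j$. Let $k$ be the least power of two with $k\ge\max\{4k_n,n^{1/4}\}$, and put $\ell=4^j/k$. Then $k\to\infty$ and $\ell/k\to\infty$. Under the hypothesis of (ii), also $\ell/(k\log n)\to\infty$. Fix an admissible trigonometric polynomial $f^{(0)}$.

(ii) Given $f^{(i-1)}$, apply Proposition 4.6 to it with $\delta=2^{-i}$. Take $N$ larger than its degree and than all the orders $n_1,\dots,n_{i-1}$ already used. Choose $n=n_i$ so large that the proposition applies and $k\ge4N$. Call the resulting admissible polynomial $f^{(i)}$.

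By statement 2, the $f^{(i)}$ are uniformly bounded and converge locally uniformly on $S^1\setminus\{1\}$. Their limit $f$ is bounded, is continuous there, and satisfies $|f|\ge1/3$. By statement 1 and dominated convergence, $T_{n_i}(f)=T_{n_i}(f^{(i)})$. If $\operatorname{rank}E\le k_{n_i}\le k/4$, Observation 3.4 gives
$$\dim\ker(T_{n_i}(f)+E)^\ell\ge\frac{k\ell}2=\frac{n_i}{2C_*}.$$

(i) This time apply the proposition to $f^{(0)}$ at every stage, with $N$ again larger than its degree and than all earlier orders. For small enough $\delta$, it yields $f^{(0)}+\varphi_i$ with $\|\varphi_i\|_1\le2^{-i}$. We may also require $k\ge4N$ and $k\ge16\sum_{j<i}n_j$.

The vector $(\hat\varphi_i(j))_{|j|<n_i}$ lies in $\|\varphi_i\|_1$ times the convex hull of the vectors $\zeta(t^{-j})_{|j|<n_i}$, $\zeta,t\in S^1$. By Carathéodory's theorem, there is a measure $\nu_i$ with these Fourier coefficients, at most $4n_i$ atoms, and total variation at most $2^{-i}$. Set
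$$\mu=f^{(0)}\frac{d\theta}{2\pi}+\sum_i\nu_i .$$
The measures $\nu_j$ with $j>i$ contribute nothing to $T_{n_i}(\mu)$. Those with $j<i$ contribute rank at most $k/4$, since each atom gives a matrix of rank one. For $\operatorname{rank}E\le k_{n_i}$, Observation 3.4 gives
$$\dim\ker(T_{n_i}(\mu)+E)^\ell\ge\frac{k\ell}4=\frac{n_i}{4C_*}.$$
This proves the theorem with $c=1/(4C_*)$. ∎

## 5. Further Distribution Results, Concluding Remarks, Open Problems

The symbols of Theorem 4.2 are finely tuned. Lemma 4.4 also shows that a typical symbol needs no correction, which is an almost sure form of the behaviour predicted by Widom [17].

**Theorem 5.1.**

(a) *Let $\{A_n\}$ be essentially Toeplitz with symbol $f$. If $\log^+\|(A_n-z)^{-1}\|=o(\sqrt n)$ for almost every $z$, then $\{A_n\}\sim_\lambda f$.*

(b) *Let $g=\sum_{j\in\mathbb Z}a_j\xi_je^{\mathbf ij\theta}$, where the $\xi_j$ are independent standard complex Gaussians, $a_j>0$, $\sum a_j^2<\infty$ and $\log(1/a_j)=o(\sqrt{|j|})$. Then, for each $f\in L^1$, almost surely $\{T_n(f+g)\}\sim_\lambda f+g$.*

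*Proof.* (a) Choose $s_n\to\infty$ with $s_n=o(\sqrt n)$ such that, on each disk, $\sigma_n(A_n-z)\ge e^{-s_n}$ outside a set whose area tends to zero. Take $\delta_n=e^{-2s_n}$ in Lemma 4.4. Outside that set, $u_n(z)$ and $\frac1n\log|\det(A_n-z)|$ differ by at most $e^{-s_n}$. Lemma 3.1 applies.

(b) Fix $z$ and $n\ge2$, and let $a=\min_{|j|<n}a_j$. Let $W$ be a circulant whose first column has independent complex Gaussian entries of variance $a^2/2$. The covariance of its $2n-1$ diagonals is at most $a^2I$. Hence $T_n(f+g)-z$ has the law of $T+W$, with $T$ Toeplitz and independent of $W$. We condition on $T$.

Let $J$ be the reversal matrix and $F$ the unitary Fourier matrix. Then $JT$ is symmetric and $F^TJF$ is diagonal unitary. Therefore
$$M=F^TJ(T+W)F=S+\operatorname{diag}(\gamma_i),$$
where $S=S^T$ and the $\gamma_i$ are independent complex Gaussians of variance at least $a^2$.

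Let $R=M^{-1}$, and let $R^{(i)}$ be the inverse of $M$ with row and column $i$ removed. These inverses exist almost surely. By the Schur complement formula, each of the $n^2$ numbers $R_{ii}$, $R^{(i)}_{jj}$ is the reciprocal of one of the Gaussians plus a quantity independent of it. So each exceeds $y$ in modulus with probability at most $(ay)^{-2}$. Symmetry and Jacobi's identity for minors give
$$R_{ij}^2=R_{ii}\big(R_{jj}-R^{(i)}_{jj}\big)\qquad(i\ne j).$$
Taking $y=n^2/a$, we find $\|R\|\le\sqrt2\,n^3/a=e^{o(\sqrt n)}$ with probability at least $1-n^{-2}$. By the Borel–Cantelli lemma and Fubini's theorem, the hypothesis of (a) holds almost surely. ∎

**Observation 5.2.** The choice $a_j=\epsilon e^{-|j|^{1/3}}$ gives $g\in C^\infty$ almost surely. So every integrable symbol, including those of Theorem 4.2(ii), has arbitrarily small smooth perturbations whose Toeplitz eigenvalues follow the perturbed symbol.

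To conclude, the repair seen in the $\beta$ matrices is possible for every Toeplitz sequence generated by a measure, and its worst-case cost in rank has order $\sqrt n$. For continuous symbols, any rank tending to infinity gives strong clustering. One discontinuity can make rank $n^{1/2-o(1)}$ necessary even for weak clustering.

Three questions remain open.

- Can the factor $\sqrt{\log n}$ be removed from Theorem 4.2(ii)? It is used only to keep the term $\epsilon(t^m+t^{m-n})$ small in $C^2$.
- Does rank $O(\sqrt n)$ always suffice? Our theorems do not decide this borderline case.
- What are the corresponding thresholds for block and multilevel Toeplitz sequences?
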